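# Approximate Nash Equilibria for Minimax Problems on Stiefel and Grassmann Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian gradient descent ascent (RGDA) finds stationary points of geodesically-nonconvex strongly-concave minimax problems. These points need not be Nash equilibria, even locally. We determine how far from equilibrium a local solution can be in distributionally robust problems with nonnegative affine losses, which include robust PCA and the robust training of an orthonormal linear layer. Under a quadratic penalty, no deviation of the minimizing player, however distant, reduces its weighted loss by more than a factor $1+2/(d-r)$ on the Stiefel manifold $\mathrm{St}(r,d)$, or $3$ on a Grassmann manifold. Both constants are sharp, and RGDA converges to such a point from almost every initialization. For rank-$r$ PCA, we further prove that the worst-case ratio of the minimax value to the maximin value is exactly $3(r+1)/(r+3)$. When the weights lie in a simplex, these results require a normalization of the losses.

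## 1 Introduction

This paper concerns distributionally robust problems on a compact submanifold $\mathcal M$ of a Euclidean space:

$$\min_{x\in\mathcal M}\max_{y\in\mathcal Y}\ f(x,y)=\sum_{i=1}^n y_i\ell_i(x)-\psi(y).\tag{1}$$

Here $\ell=(\ell_1,\dots,\ell_n)$ collects the losses, $\mathcal Y$ is a closed convex set of weights, and $\psi$ is a strictly convex penalty. Huang and Gao [1] introduced RGDA for a class of problems containing the strongly concave instances of (1). Each of their two applications has a basic case in which the losses are affine in the ambient space. Throughout, $1\le r<d$.

**1) Robust training of an orthonormal layer.** Let $\mathrm{St}(r,d)=\{X\in\mathbb R^{d\times r}:X^TX=I_r\}$. On this manifold, the loss $\|Xa-b\|^2=\|a\|^2+\|b\|^2-2b^TXa$ is affine in $X$. So is its average over a class or over a fixed set of perturbed samples.

**2) Distributionally robust PCA.** Identify $\mathrm{Gr}(r,d)$ with the projections $\Pi=XX^T$. The *PCA losses*

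$$\ell_i(\Pi)=a_i^T(I-\Pi)a_i=\mathrm{dist}^2(a_i,\mathrm{span}\,X)\tag{2}$$

are affine in $\Pi$. So are the group errors and group regrets of fair PCA.

To motivate their stationarity criterion, the authors of [1, Section 5] appeal to von Neumann and state that some local solution is a local Nash equilibrium. Their convergence proofs do not use this statement, and it is false: their distributionally robust problem has no local Nash equilibrium for four unit vectors in the plane (Section 6). This raises a quantitative question: *how far from a Nash equilibrium are the solutions that RGDA finds, and by how much does the minimax theorem fail?*

Our **contributions** are the following.

1. We prove that every second-order stationary point of (1) is a *global* Nash equilibrium up to a factor $1+2K/m$. Here $K$ is an elasticity determined by the penalty, $m=d-r$ on $\mathrm{St}(r,d)$, and $m=1$ on $\mathrm{Gr}(r,d)$. The factor is sharp for all $r$ and $d$.
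2. For quadratic penalties, we prove that RGDA converges from almost every initialization to a point whose value is within a factor $(1+2/m)^2$ of the global minimum.
3. For PCA, we determine the exact worst-case minimax gap for every rank, every dimension and every power penalty.

## 2 Related Works

### 2.1 Minimax Optimization

Jin, Netrapalli and Jordan [2] showed that local Nash equilibria may fail to exist, and proposed local minimax points instead. Fiez et al. [3] proved that Euclidean gradient descent ascent converges to such points in nonconvex strongly-concave games. The dynamical part of our Theorem 3 is a manifold counterpart of that result. The minimax theorem of [4] needs geodesic convexity assumptions that fail here. Recent Riemannian methods such as [5], [6] guarantee stationarity. We know of no earlier sharp bound on the gain from a global deviation at a local solution of (1).

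### 2.2 Relaxations on Matrix Manifolds

The maximin value of (1) is the value of its convex relaxation. Such relaxations are exact under an eigengap [7], or on the Stiefel manifold with at most $d-r$ linear constraints [8]. In fair PCA, they can be matched using extra dimensions [9]. We need no eigengap or extra dimension, and $n$ is arbitrary.

The closest work to our third contribution is by Deshpande, Tulsiani and Vishnoi [10], who round the same relaxation for $\ell_p$ subspace approximation. For the unconstrained quadratic penalty ($p=4$), their bound on the ratio of values is $3(2-\frac1{d-r})^2$. They also use rotation-invariant data to obtain a lower bound. We prove that those data are exactly extremal at every rank.

**Notations.** For a random variable $Z$, $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The $g_i$ are independent standard Gaussians, and $\mu_k=\|\chi_k^2/k\|_q$. The $e_j$ are coordinate vectors, and $D\varphi$ is the linear part of an affine function $\varphi$.

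For a positive definite $\Sigma$ with eigenvalues $\sigma=(\sigma_i)$, let $s_k(\Sigma)=s_k(\sigma)$ be the $k$-th elementary symmetric polynomial, with $s_0=1$ and $s_k=0$ for $k<0$. The list $\sigma\setminus i$ omits $\sigma_i$. The compression of $\Sigma$ to $a^\perp$ is $\Sigma_a$.

## 3 Preliminaries

Let $h(t)=\max_{y\in\mathcal Y}\{\langle y,t\rangle-\psi(y)\}$ and $\Phi(x)=h(\ell(x))$. The maximizer is $y^*(x)=\nabla h(\ell(x))$. We consider three penalties, the last two of which appear in [1].

- **(P)** $\mathcal Y=\mathbb R^n$ and $\psi(y)=\sum_i|y_i|^{q'}/q'$, where $1/q+1/q'=1$. Then $h(t)=\sum_i|t_i|^q/q$.
- **(χ²)** $\mathcal Y$ is the probability simplex and $\psi(y)=\alpha\|y-\mathbf 1/n\|^2$. With $\alpha=1$, this is the distributionally robust problem of [1].
- **(KL)** $\mathcal Y$ is the simplex and $\psi(y)=\alpha\sum_iy_i\log(ny_i)$.

In each case $h$ is coordinatewise nondecreasing on $\mathbb R^n_+$. For $\rho\ge1$, define

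$$V=\min_{x\in\mathcal M}\Phi(x),\qquad W(\rho)=\max_{y\in\mathcal Y}\min_{x\in\mathcal M}\{\rho\langle y,\ell(x)\rangle-\psi(y)\}.$$

We always have $W(1)\le V$, and a minimax theorem would assert equality.

**Assumption 1.** Each $\ell_i$ is affine on the ambient space and nonnegative on $\mathcal M$.

**Assumption 2.** There is $m>0$ with the following property. For every affine $L$ and every critical point $x$ of $L|_{\mathcal M}$, there are a global minimizer $x^\star$ of $L|_{\mathcal M}$ and finitely many smooth curves $c_j$ in $\mathcal M$, with $c_j(0)=x$, such that

$$\sum_jc_j''(0)=\frac m2(x^\star-x),\qquad \sum_j\big(D\varphi\,c_j'(0)\big)^2\le\varphi(x)\varphi(x^\star)\tag{3}$$

for every affine $\varphi$ that is nonnegative on $\mathcal M$.

**Assumption 3.** At the point $t=\ell(x)$ under consideration, with $y=\nabla h(t)$, there are $\omega_i\ge0$ such that $\omega_it_i\le Ky_i$ and

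$$h(t+\delta)\le h(t)+\langle y,\delta\rangle+\tfrac12\sum_i\omega_i\delta_i^2+o(\|\delta\|^2).$$

Some restriction like Assumption 1 is needed, since a single arbitrary loss can have arbitrarily bad local minima. Assumption 2 concerns only the manifold and is verified in Lemma 1. Assumption 3 holds as follows.

| Penalty | $y_i$ | $\omega_i$ | $K$ |
|---|---|---|---|
| (P), $q\ge2$ | $t_i^{q-1}$ | $(q-1)t_i^{q-2}$ | $q-1$ |
| (χ²), $\sum_it_i\le2\alpha$ | $(t_i+b)/(2\alpha)$, with $b=(2\alpha-\sum_jt_j)/n$ | $1/(2\alpha)$ | $1$ |
| (KL) | $e^{t_i/\alpha}/\sum_je^{t_j/\alpha}$ | $y_i/\alpha$ | $\max_it_i/\alpha$ |

The second row uses that $h$ is $1/(2\alpha)$-smooth. The third uses $\nabla^2h=(\mathrm{diag}(y)-yy^T)/\alpha$.

Under Assumption 1, Sion's minimax theorem gives

$$W(\rho)=\min_{\bar x\in\mathrm{conv}\,\mathcal M}h(\rho\,\ell(\bar x)).\tag{4}$$

Consequently,

$$W(\rho)=\rho^qW(1)\ \text{ for (P)},\qquad W(\rho)\le\rho^2W(1)\ \text{ for }(\chi^2).\tag{5}$$

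For the second claim, write $h(t)=\frac1n\sum_it_i+h_0(t)$, where $h_0(t)$ maximizes $\langle\delta,t\rangle-\alpha\|\delta\|^2$ over $\delta\in\mathcal Y-\mathbf 1/n$. This set is convex and contains $0$, so replacing $\delta$ by $\delta/\rho$ gives $h_0(\rho t)\le\rho^2h_0(t)$.

## 4 Gradient and Rounding Methods

### 4.1 RGDA Algorithm

We analyze the method of [1] without modification.

> **Algorithm 1 (RGDA).** Given $\gamma,\lambda,\eta$, a retraction $R$ and $(x_1,y_1)$, repeat:
> 1. $x_{t+1}=R_{x_t}(-\gamma\eta\,\mathrm{grad}_xf(x_t,y_t))$.
> 2. $y_{t+1}=(1-\eta)y_t+\eta\,\mathcal P_{\mathcal Y}(y_t+\lambda\nabla_yf(x_t,y_t))$, where $\mathcal P_{\mathcal Y}$ is the projection onto $\mathcal Y$.

### 4.2 Volume Rounding Algorithm

The convex hull of the residual projections $I-\Pi$ is

$$\mathcal F=\{Q:0\preceq Q\preceq I,\ \mathrm{tr}\,Q=d-r\}.$$

By (4), bounding the minimax gap of PCA amounts to rounding $Q\in\mathcal F$ to a subspace.

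Let $D_k(\Sigma)$ have the eigenvectors of $\Sigma$ and the eigenvalues $s_k(\sigma\setminus i)$. Put $Q_k(\Sigma)=D_k(\Sigma)/s_k(\Sigma)$, so that $Q_0=I$.

Every vector in $(0,1)^d$ with sum $r$ is the vector of inclusion probabilities of a random $r$-set $J$ with $\Pr(J)\propto\prod_{i\in J}\sigma_i$, for some $\sigma>0$ [11]. Since $\Pr(i\notin J)=s_r(\sigma\setminus i)/s_r(\sigma)$, every $Q\in\mathcal F$ with $0\prec Q\prec I$ equals $Q_r(\Sigma)$ for some $\Sigma\succ0$.

> **Algorithm 2 (Volume rounding).** Given $q>1$ and $Q=Q_r(\Sigma)$, for $k=r,\dots,1$:
> 1. Draw $x_k$ from $N(0,\Sigma)$ reweighted by $(x^TD_{k-1}(\Sigma)x)^q$.
> 2. Restrict the current space to $x_k^\perp$, and replace $\Sigma$ by $\Sigma_{x_k}$.
>
> Output the matrix $X$ with columns $x_k/\|x_k\|$.

### 4.3 Novelties of the Analysis

Summing second-order conditions over many directions is familiar from low-rank semidefinite programming [12], and circles between critical points of height functions go back to Bott and Samelson [13]. Our observation is (3). Nonnegativity bounds the slopes of *each* loss by its values at $x$ and at the best deviation $x^\star$.

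Algorithm 2 draws on volume sampling [14] and on rounding with product measures of prescribed marginals [15]. Its new ingredient is Lemma 3, whose constants telescope to the exact answer. We use the algorithm as a proof device and do not study its running time.

## 5 Equilibrium Analysis

We begin with four lemmas. All proofs are in the Appendix.

**Lemma 1.** Assumption 2 holds on $\mathrm{St}(r,d)$ with $m=d-r$, and on $\mathrm{Gr}(r,d)$ with $m=1$.

In the next three lemmas, $q>1$ and $k\ge1$ is an integer.

**Lemma 2.** Let $Y=\sum_{i\ge1}b_ig_i^2$ be a finite sum with $0\le b_i\le1$ and $\sum_ib_i=k$. For all $\tau\ge0$,

$$\frac{\|Y+\tau g_0^2\|_q}{k+\tau}\ge\frac{\mu_{k+1}}{\mu_k}\cdot\frac{\|Y\|_q}{k}.$$

**Lemma 3.** Define $\nu(\Sigma)=\|\sum_i\sigma_is_{k-1}(\sigma\setminus i)g_i^2\|_q$. If $\Sigma\succ0$ acts on a space of dimension greater than $k$, then every unit vector $a$ satisfies

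$$\nu(\Sigma_a)\le\frac{\mu_k}{\mu_{k+1}}\,\big(a^TQ_k(\Sigma)a\big)\,\nu(\Sigma).$$

**Lemma 4.** At step $k$ of Algorithm 2, let $a$ belong to the current space, and let $a'$ be its projection onto $x_k^\perp$. Conditionally on the earlier steps,

$$\big\|a'^TQ_{k-1}(\Sigma_{x_k})a'\big\|_q\le\frac{\mu_k}{\mu_{k+1}}\,a^TQ_k(\Sigma)a.$$

**Definition 1.** A point $x$ is *second-order stationary* if

$$\liminf_{\theta\to0}\theta^{-2}\big(\Phi(c(\theta))-\Phi(x)\big)\ge0$$

for every smooth curve $c$ in $\mathcal M$ with $c(0)=x$. A pair $(x,y)$ is a *$\rho$-equilibrium* if $y=y^*(x)$ and

$$\langle y,\ell(x)\rangle\le\rho\,\langle y,\ell(x')\rangle\quad\text{for all }x'\in\mathcal M.$$

Every local minimizer of $\Phi$ is second-order stationary. A $1$-equilibrium is a global Nash equilibrium.

### 5.1 Analysis of Local Solutions and RGDA

**Theorem 1.** Let $x$ be second-order stationary, and let Assumptions 1–3 hold. Then $(x,y^*(x))$ is a $\rho$-equilibrium and $\Phi(x)\le W(\rho)$, where

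$$\rho=1+\frac{2K}{m}.$$

**Remark 1.** Consider (P) with $q=2$, or (χ²) with $\sum_i\ell_i(x)\le2\alpha$. Lemma 1 and (5) give

$$\Phi(x)\le\Big(1+\frac2{d-r}\Big)^2V\ \text{ on }\mathrm{St}(r,d),\qquad \Phi(x)\le9V\ \text{ on }\mathrm{Gr}(r,d).$$

Thus the equilibrium statement of [1] becomes asymptotically correct, in a global form, as an orthonormal linear layer widens. The bound does not depend on the number of losses.

**Theorem 2.** Let $(\mathcal M,m,n)$ be $(\mathrm{St}(r,d),d-r,2(d-r))$ or $(\mathrm{Gr}(r,d),1,2^r)$, and let $t>0$. Set $K=q-1$ for (P) with $q\ge2$, $K=nt/(2\alpha)$ for (χ²), and $K=t/\alpha$ for (KL).

For every $1\le\rho<1+2K/m$, there are losses satisfying Assumption 1 and a local minimizer $x$ of $\Phi$ with $\ell(x)=t\mathbf 1$ and $\Phi(x)>W(\rho)$. In particular, $(x,y^*(x))$ is not a $\rho$-equilibrium. On $\mathrm{Gr}(r,d)$, the losses can be chosen of the form (2).

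**Remark 2.** For (χ²), taking $nt=2\alpha$ shows that Theorem 1 is sharp. Taking $nt>2\alpha$ shows that its normalization cannot be relaxed. Without any normalization, no constant factor holds.

For the next theorem, consider either of two cases:

- (P) with $q=2$. Put $\alpha=1/2$, and let $\mathcal U$ be an open ball containing $y^*(\mathcal M)$.
- (χ²) with $\sum_i\ell_i<2\alpha$ on $\mathcal M$. Let $\mathcal U$ be the relative interior of the simplex.

**Theorem 3.** Let $\mathcal M$ and $m$ be as in Lemma 1, let $R$ be smooth, and let Assumption 1 hold. Fix $0<\lambda<1/(2\alpha)$ and $0<\eta\le1$. For every sufficiently small $\gamma>0$, RGDA converges from every point of $\mathcal M\times\mathcal U$. For almost every initial pair, its limit $(x,y)$ is a $(1+2/m)$-equilibrium, and

$$\Phi(x)\le(1+2/m)^2\,V.$$

**Remark 3.** The conclusion also holds, with $m=1$, when a Grassmann problem is run in the variable $X\in\mathrm{St}(r,d)$. The theorem is asymptotic and gives no iteration bound.

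### 5.2 Analysis of the Minimax Gap

Let $u$ be uniform on the unit sphere of $\mathbb R^{r+1}$. Writing a Gaussian vector in polar coordinates, we define

$$\rho_{r,q}=(r+1)\|u_1^2\|_q=\frac{\mu_1}{\mu_{r+1}},\qquad\text{so that}\qquad\rho_{r,2}^2=\frac{3(r+1)}{r+3}.$$

**Theorem 4.** Let $q>1$.

(a) For every $Q\in\mathcal F$, there is a random $X\in\mathrm{St}(r,d)$ such that

$$\|\mathrm{dist}^2(a,\mathrm{span}\,X)\|_q\le\rho_{r,q}\,a^TQa\quad\text{for all }a\in\mathbb R^d.$$

(b) For PCA losses and the penalty (P), we have $V\le\rho_{r,q}^q\,W(1)$.

(c) For PCA losses and the penalty (χ²) with $\sum_i\|a_i\|^2\le\alpha$, we have

$$V\le\frac{3(r+1)}{r+3}\,W(1).$$

None of these constants can be decreased, for any $r$, $d$ or $q$.

**Remark 4.** The gap does not depend on $d$. For quadratic penalties it is $3/2$ for lines, $9/5$ for planes and $2$ at rank three. For general $q$, the rounding in [10] gives $(2-\frac1{d-r})\|g_1^2\|_{\lceil q\rceil}$ in place of $\rho_{r,q}=\|g_1^2\|_q/\mu_{r+1}$. Since $\mu_{r+1}>1$, the exact constant lies strictly below even the Gaussian constant $\|g_1^2\|_q$ at every finite rank.

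## 6 Examples

In place of numerical experiments, we give two exactly solvable instances.

### 6.1 Distributionally Robust PCA

Take (χ²) with $\alpha=1$, $r=1$ and $d=2$. Let the data be the unit vectors at angles $0,\pi/4,\pi/2,3\pi/4$. The line at angle $\theta$ has losses $(1\pm\cos2\theta)/2$ and $(1\pm\sin2\theta)/2$. They sum to $2\alpha$, so $y^*=\ell/2$ and $\Phi\equiv5/8$. Moreover,

$$\langle y^*(\theta),\ell(\theta')\rangle=\tfrac12+\tfrac14\cos2(\theta-\theta').$$

Every line is a global solution, and every line is the strict *maximizer* of its own weighted loss. There is no local Nash equilibrium, and no $\rho$-equilibrium with $\rho<3$.

### 6.2 An Orthonormal Layer

On $\mathrm{St}(1,m+1)$, take the $2m+2$ losses $\frac12\|x\pm e_j\|^2$ and (P) with $q=2$. Then $\Phi\equiv m+2$ and

$$\langle y^*(x),\ell(x')\rangle=2(m+1+\langle x,x'\rangle).$$

Hence a $\rho$-equilibrium exists exactly when $\rho\ge1+2/m$.

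## 7 Conclusion

For nonnegative affine losses on Stiefel and Grassmann manifolds, local solutions of (1) are global equilibria up to the sharp factor $1+2K/m$. Under quadratic penalties, RGDA finds such points almost surely. For PCA, we also obtained the exact failure factor of the minimax theorem. The corresponding factor for orthonormal regression remains open, and our results do not cover multilayer networks.

## Appendix A: Detailed Proofs

### A.1 Proofs of the Lemmas

**Proof of Lemma 1.** Write $v_j=c_j'(0)$. For the inequality in (3), it suffices to show that

$$\frac{x+x^\star}2+w_0\frac{x-x^\star}2+\sum_jw_jv_j\in\mathrm{conv}\,\mathcal M\quad\text{whenever }w_0^2+\sum_jw_j^2=1.\tag{6}$$

Indeed, minimizing $\varphi$ over these points gives

$$\frac{\varphi(x)+\varphi(x^\star)}2\ge\Big[\Big(\frac{\varphi(x)-\varphi(x^\star)}2\Big)^2+\sum_j(D\varphi\,v_j)^2\Big]^{1/2},$$

and squaring proves the inequality.

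*Grassmann manifold.* Up to a constant, $L(\Pi)=\mathrm{tr}(A\Pi)$ with $A$ symmetric. A critical $\Pi$ commutes with $A$. Choose a common orthonormal eigenbasis, and a minimizer $\Pi^\star$ spanned by vectors of this basis.

Let $p_1,\dots,p_N$ be the basis vectors in $\Pi$ but not in $\Pi^\star$, and let $z_1,\dots,z_N$ be those in $\Pi^\star$ but not in $\Pi$. Replace all the $p_k$ simultaneously by $\cos(\theta/2)p_k+\sin(\theta/2)z_k$. This gives the curve

$$c(\theta)=\frac{\Pi+\Pi^\star}2+\cos\theta\,\frac{\Pi-\Pi^\star}2+\sin\theta\sum_k\frac{p_kz_k^T+z_kp_k^T}2$$

in $\mathrm{Gr}(r,d)$. This single curve satisfies (6), and $c''(0)=(\Pi^\star-\Pi)/2$.

*Stiefel manifold.* Up to a constant, $L(X)=\langle A,X\rangle$. At a critical point, $A=XS$ with $S$ symmetric. After an orthogonal change of coordinates in $\mathbb R^r$, we may assume that $S$ is diagonal.

Let $J=\{k:S_{kk}>0\}$, and obtain $X^\star$ by negating the columns $x_k$ with $k\in J$. Then $L(X^\star)=-\sum_k|S_{kk}|$. This is the minimum, since the $k$-th column of $A$ has norm $|S_{kk}|$.

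Let $z_1,\dots,z_m$ be an orthonormal basis of $(\mathrm{span}\,X)^\perp$. For $k\in J$ and $l\le m$, let $c_{kl}(\theta)$ replace $x_k$ by $\cos\theta\,x_k+\sin\theta\,z_l$. Then

$$\sum_{k,l}c_{kl}''(0)=-m\sum_{k\in J}x_ke_k^T=\frac m2(X^\star-X).$$

The matrix in (6) has columns $x_k$ for $k\notin J$, and $w_0x_k+\sum_lw_{kl}z_l$ for $k\in J$. With $w=(w_{kl})$, its Gram matrix is $I\oplus(w_0^2I+ww^T)\preceq I$. It therefore lies in the unit ball of the operator norm, which is $\mathrm{conv}\,\mathrm{St}(r,d)$. ∎

In the next two proofs, we use that $b\mapsto\|\sum_ib_ig_i^2+Z\|_q$ is symmetric and convex whenever $Z$ is independent of these $g_i$. It is therefore monotone under majorization.

**Proof of Lemma 2.** For $c>0$, put $F(c)=\mathbb E(Y+c)^q$ and $F_0(c)=\mathbb E(\chi_k^2+c)^q$. Gaussian integration by parts and $b_i^2\le b_i$ give

$$\begin{aligned}\mathbb E[Y(Y+c)^{q-1}]&=k\,\mathbb E(Y+c)^{q-1}+2(q-1)\,\mathbb E\Big[\sum_ib_i^2g_i^2\,(Y+c)^{q-2}\Big]\\&\le k\,\mathbb E(Y+c)^{q-1}+2(q-1)\,\mathbb E[Y(Y+c)^{q-2}].\end{aligned}$$

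Substituting $Y=(Y+c)-c$ and multiplying by $q$, we obtain

$$2cF''-(c+k+2q-2)F'+qF\le0.$$

For $F_0$, the same computation gives equality. Hence $w=F'F_0-FF_0'$ satisfies $2cw'\le(c+k+2q-2)w$. It follows that

$$c^{-(k+2q-2)/2}e^{-c/2}w(c)$$

is nonincreasing. This function tends to $0$ at infinity, because $w$ grows at most polynomially. Thus $w\ge0$, so $F(c)/F_0(c)\ge F(0)/F_0(0)$ for all $c\ge0$.

Setting $c=\tau g_0^2$ and averaging gives

$$\|Y+\tau g_0^2\|_q\ge\frac{\|Y\|_q}{k\mu_k}\,\|\chi_k^2+\tau g_0^2\|_q.$$

By majorization, the last norm is at least $(k+\tau)\mu_{k+1}$. ∎

**Proof of Lemma 3.** We may assume $\Sigma=\mathrm{diag}(\sigma)$.

*Step 1: $a=e_j$.* Let $\sigma'=\sigma\setminus j$, arranged in nonincreasing order. Put

$$b_i=\sigma_i's_{k-1}(\sigma'\setminus i)>0,\qquad b_i'=\sigma_i's_{k-2}(\sigma'\setminus i).$$

The quadratic form defining $\nu(\Sigma_a)$ has coefficients $b_i$. They satisfy $b_i\le s_k(\sigma')$ and $\sum_ib_i=ks_k(\sigma')$. The form defining $\nu(\Sigma)$ has coefficients $b_i+\sigma_jb_i'$ and one further coefficient $\sigma_js_{k-1}(\sigma')$. These coefficients sum to $ks_k(\sigma)$.

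For $i<l$, abbreviate $E_p=s_p(\sigma'\setminus\{i,l\})$. Then

$$b_i-b_l=(\sigma_i'-\sigma_l')E_{k-1}\ge0,$$

$$b_i'b_l-b_l'b_i=\sigma_i'\sigma_l'(\sigma_i'-\sigma_l')(E_{k-2}^2-E_{k-3}E_{k-1})\ge0,$$

where the second inequality follows from Newton's inequalities. Thus $b_i$ and $1+\sigma_jb_i'/b_i$ are both nonincreasing in $i$. Comparing partial sums shows that $b+\sigma_jb'$ majorizes $\kappa b$, where $\kappa$ is chosen to make the totals equal.

With $Y=\sum_ib_ig_i^2/s_k(\sigma')$, we therefore have, for some $\tau\ge0$,

$$\nu(\Sigma)\ge\kappa s_k(\sigma')\|Y+\tau g_0^2\|_q,\qquad\kappa s_k(\sigma')(k+\tau)=ks_k(\sigma).$$

Lemma 2 now yields

$$\nu(\Sigma)\ge\frac{\mu_{k+1}}{\mu_k}s_k(\sigma)\|Y\|_q=\frac{\mu_{k+1}}{\mu_k}\cdot\frac{s_k(\sigma)}{s_k(\sigma\setminus j)}\,\nu(\Sigma_{e_j}).$$

This is the claim for $a=e_j$.

*Step 2: general $a$.* Since $Q_k(\Sigma)$ is diagonal, it suffices to prove

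$$\nu(\Sigma_a)\le\sum_ja_j^2\,\nu(\Sigma_{e_j}).\tag{7}$$

Let $G_1,G_2,\dots$ be independent $N(0,B)$ vectors, where $B\succ0$, and let $\mathrm{vol}$ denote the volume of a parallelepiped. The Cauchy–Binet formula in an eigenbasis of $B$ gives

$$\mathbb E\,\mathrm{vol}^2(G_1,\dots,G_p)=p!\,s_p(B),\qquad\mathbb E\,\mathrm{vol}^2(x,G_1,\dots,G_p)=p!\,x^TD_p(B)x.\tag{8}$$

Hence, for a standard Gaussian matrix $Z$ with columns $Z_1,\dots,Z_k$,

$$(k-1)!\,\nu(B)=\big\|\mathbb E[\mathrm{vol}^2(G_1,\dots,G_k)\mid G_1]\big\|_q=\big\|\mathbb E[\det(Z^TBZ)\mid Z_1]\big\|_q.\tag{9}$$

A determinant is affine along rank-one updates. By (9), $t\mapsto\nu(B+tvv^T)$ is therefore convex on $[0,\infty)$.

We prove (7) by induction on the size of the support $T$ of $a$, the case $|T|=1$ being trivial. Choose $j\in T$ with $\sigma_j$ largest. Replacing $a$ by $-a$ if necessary, write

$$a=\sqrt{1-t}\,e_j+\sqrt t\,\tilde a,$$

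where $\tilde a$ is a unit vector supported on $T\setminus\{j\}$.

On $\mathbb R^T$, put $C=\sigma_jI-\Sigma\succeq0$ and $v=C^{1/2}\tilde a$. The compression of $C$ to $a^\perp$ has the same nonzero eigenvalues as

$$C^{1/2}(I-aa^T)C^{1/2}=C-tvv^T.$$

This matrix annihilates $e_j$. Its restriction to $e_j^\perp$ thus has the same spectrum, with multiplicities, as the compression of $C$ to $a^\perp$. The coordinates outside $T$ are unaffected.

It follows that $\Sigma_a$ has the same spectrum as $\Sigma_{e_j}+tvv^T$. The same argument at $t=1$ applies to $\Sigma_{\tilde a}$. Convexity gives

$$\nu(\Sigma_a)\le(1-t)\nu(\Sigma_{e_j})+t\,\nu(\Sigma_{\tilde a}),$$

and the induction hypothesis proves (7). ∎

**Proof of Lemma 4.** By homogeneity, assume $\|a\|=1$. The current space has dimension $d-r+k>k$. Let $x,G_2,\dots,G_k$ be independent $N(0,\Sigma)$ vectors, and define

$$S(x)=\frac{\mathbb E[\mathrm{vol}^2(x,G_2,\dots,G_k)\mid x]}{(k-1)!},\qquad N(x)=\frac{\mathbb E[\mathrm{vol}^2(a,x,G_2,\dots,G_k)\mid x]}{(k-1)!}.$$

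By (8) and (9), $S(x)=x^TD_{k-1}(\Sigma)x$ and $\|S\|_q=\nu(\Sigma)$. Projecting all vectors other than $a$ onto $a^\perp$ shows that $\|N\|_q=\nu(\Sigma_a)$. Projecting onto $x^\perp$ instead gives

$$S(x)=\|x\|^2s_{k-1}(\Sigma_x),\qquad N(x)=\|x\|^2\,a'^TD_{k-1}(\Sigma_x)a'.$$

Thus $a'^TQ_{k-1}(\Sigma_x)a'=N(x)/S(x)$. Algorithm 2 reweights the Gaussian law by $S^q$. Under that law, the $q$-norm of $N/S$ equals $\nu(\Sigma_a)/\nu(\Sigma)$. Lemma 3 completes the proof. ∎

### A.2 Analysis of Local Solutions and RGDA

**Proof of Theorem 1.** Put $y=y^*(x)$ and $L=\langle y,\ell(\cdot)\rangle$. Along a smooth curve $c$ through $x$, Assumptions 1 and 3 give

$$\Phi(c(\theta))-\Phi(x)\le\theta\,DL\,c'(0)+\frac{\theta^2}2\Big[DL\,c''(0)+\sum_i\omega_i\big(D\ell_i\,c'(0)\big)^2\Big]+o(\theta^2).$$

Second-order stationarity forces the linear term to vanish and the bracket to be nonnegative. In particular, $x$ is critical for $L|_{\mathcal M}$.

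Sum the brackets over the curves of Assumption 2, and apply (3) with $\varphi=\ell_i$. Since $\omega_i\ell_i(x)\le Ky_i$, we obtain

$$\begin{aligned}0&\le\frac m2\big(L(x^\star)-L(x)\big)+\sum_i\omega_i\ell_i(x)\ell_i(x^\star)\\&\le\frac m2\big(L(x^\star)-L(x)\big)+KL(x^\star).\end{aligned}$$

Hence $L(x)\le\rho\min_{\mathcal M}L$. Finally,

$$\Phi(x)=L(x)-\psi(y)\le\rho\min_{\mathcal M}L-\psi(y)\le W(\rho).\qquad∎$$

**Proof of Theorem 2.** Choose $t'>0$ with $\rho<t/t'<1+2K/m$. We construct a local minimizer $x$ with losses $t\mathbf 1$ and another point with losses $t'\mathbf 1$. This suffices, because (4) then gives

$$W(\rho)\le h(\rho t'\mathbf 1)<h(t\mathbf 1)=\Phi(x).$$

For all three penalties, $h$ is smooth near $t\mathbf 1$. Its gradient there is $\bar y\mathbf 1$ for some $\bar y>0$, and its Hessian acts as $(K\bar y/t)I$ on vectors whose coordinates sum to zero.

*Stiefel manifold.* On the sphere of unit vectors $w=(w_0,\dots,w_m)$, define

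$$\varphi_{\pm j}(w)=\frac{t+t'}2+\frac{t-t'}2w_0\pm\sqrt{tt'}\,w_j,\qquad j=1,\dots,m.$$

Their linear parts have norm $(t+t')/2$, so they are nonnegative on the unit ball. They all equal $t$ at $e_0$ and $t'$ at $-e_0$. Along any unit-speed geodesic from $e_0$, the function $h\circ\varphi$ has first derivative zero and second derivative

$$m\bar y(t'-t)+2K\bar yt'>0.$$

Thus $e_0$ is a local minimizer.

Now write $\mathbb R^d=\mathbb R^{m+1}\oplus\mathrm{span}(p_1,\dots,p_{r-1})$ orthogonally, with orthonormal $p_k$. Let $P$ project onto the first summand, and set

$$\ell_{\pm j}(X)=\varphi_{\pm j}(Px_r)+(t+t')\sum_{k<r}(1-\langle x_k,p_k\rangle).$$

These losses are affine and nonnegative. Since $x_r\perp x_k$ for $k<r$,

$$1-\|Px_r\|\le1-\|Px_r\|^2=\sum_{k<r}\langle x_r,p_k-x_k\rangle^2\le2\sum_{k<r}(1-\langle x_k,p_k\rangle).$$

Hence $\ell_{\pm j}(X)\ge\varphi_{\pm j}(Px_r/\|Px_r\|)$ whenever $Px_r\neq0$. By monotonicity of $h$, the point $(p_1,\dots,p_{r-1},e_0)$ is a local minimizer. Negating its last column gives losses $t'\mathbf 1$.

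*Grassmann manifold.* In $\mathbb R^{r+1}\subseteq\mathbb R^d$, take the points

$$a_\varepsilon=\sqrt t\,e_0+\sqrt{t'}\sum_{j=1}^r\varepsilon_je_j,\qquad\varepsilon\in\{\pm1\}^r.$$

The hyperplanes of $\mathbb R^{r+1}$ with normals $e_0$ and $e_1$ have losses $t\mathbf 1$ and $t'\mathbf 1$, respectively. For a unit vector $v\perp e_0$, the normal $\cos\theta\,e_0+\sin\theta\,v$ gives the losses

$$\big(\sqrt t\cos\theta+\sqrt{t'}\langle\varepsilon,v\rangle\sin\theta\big)^2.$$

At $\theta=0$, the first derivative of $\Phi$ is zero, and the second is $2n\bar y((1+2K)t'-t)>0$. So $e_0^\perp$ is a local minimizer among these hyperplanes.

Any nearby $r$-dimensional subspace of $\mathbb R^d$ projects onto a nearby hyperplane of $\mathbb R^{r+1}$, and this projection increases no loss. The point is therefore a local minimizer on $\mathrm{Gr}(r,d)$. ∎

**Proof of Theorem 3.** In both cases, $y^*(x)$ lies in $\mathcal U$ and maximizes $f(x,\cdot)$ over the affine hull of $\mathcal Y$. In particular, $y^*$ and $\Phi$ are real analytic.

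The projection of $y+\lambda\nabla_yf$ onto this affine hull is $(1-2\alpha\lambda)y+2\alpha\lambda y^*(x)$, which already lies in $\mathcal U$. With $\beta=\gamma\eta$ and $\tau=2\alpha\lambda\eta\in(0,1)$, RGDA therefore iterates the following smooth map of $\mathcal M\times\mathcal U$:

$$T(x,y)=\big(R_x(-\beta v),\ y-\tau z\big),\qquad v=\mathrm{grad}_xf(x,y),\quad z=y-y^*(x).$$

*Convergence.* Let $C$ denote constants independent of small $\beta$, and let a superscript $+$ denote the next iterate. By compactness, $\|v-\mathrm{grad}\,\Phi\|\le C\|z\|$ and $\|x^+-x\|\le C\beta\|v\|$. For small $\beta$, Taylor's theorem and Young's inequality give

$$\Phi(x^+)\le\Phi(x)-\frac\beta2\|v\|^2+C\beta\|z\|^2,\qquad\|z^+\|^2\le(1-\tau)\|z\|^2+\frac{C\beta^2}\tau\|v\|^2.$$

Following [1], consider the Lyapunov function $\Lambda=\Phi+\|z\|^2$. For small $\beta$,

$$\Lambda^+\le\Lambda-\frac\beta4\|v\|^2-\frac\tau2\|z\|^2.\tag{10}$$

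Both $\|\mathrm{grad}\,\Lambda\|$ and the step length are at most $C(\|v\|+\|z\|)$.

We now use the argument of [16]. Let $\Lambda_\infty=\lim_t\Lambda_t$. Near an accumulation point, the Łojasiewicz inequality gives $|\Lambda-\Lambda_\infty|^{1-\vartheta}\le C'\|\mathrm{grad}\,\Lambda\|$ for some $\vartheta\in(0,1)$. By (10) and concavity, each step from that neighborhood has length at most a constant times

$$(\Lambda_t-\Lambda_\infty)^\vartheta-(\Lambda_{t+1}-\Lambda_\infty)^\vartheta.$$

These bounds telescope. The iterates thus eventually stay in the neighborhood and converge. By (10), the limit has $v=z=0$, and hence $\mathrm{grad}\,\Phi=0$.

*Instability of saddles.* At such a fixed point, put $H=\mathrm{Hess}_xf(x,y)$ and let $B$ be the differential of $y^*$ at $x$. Since $\Phi(x')-f(x',y)=\alpha\|y^*(x')-y\|^2$, we have

$$\mathrm{Hess}\,\Phi=H+2\alpha B^TB,\qquad DT=I+\begin{pmatrix}-\beta H&-2\alpha\beta B^T\\ \tau B&-\tau I\end{pmatrix}.$$

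For $s>0$, the number $1+s$ is an eigenvalue of $DT$ whenever the symmetric matrix

$$\frac s\beta I+H+\frac{2\alpha\tau}{\tau+s}B^TB$$

is singular. This matrix equals $\mathrm{Hess}\,\Phi$ at $s=0$ and is positive definite for large $s$. So if $\mathrm{Hess}\,\Phi$ has a negative eigenvalue, then $DT$ has an eigenvalue greater than $1$.

*Avoidance of saddles.* At $\beta=0$, the differential $DT$ is everywhere block triangular, with diagonal blocks $I$ and $(1-\tau)I$. By compactness of $\mathcal M\times\overline{\mathcal U}$, it is invertible everywhere for small $\beta$.

We apply the following result of [17]. For a $C^1$ self-map of a manifold with everywhere invertible differential, the initial points that converge to a fixed point having an eigenvalue of modulus greater than $1$ form a null set.

Thus almost every limit is second-order stationary. Theorem 1 with $K=1$, together with (5), finishes the proof.

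For Remark 3, note that the dynamical argument needs only analytic losses. Moreover, smooth curves in $\mathrm{Gr}(r,d)$ lift locally to $\mathrm{St}(r,d)$, so second-order stationarity passes from $X$ to $XX^T$. ∎

### A.3 Analysis of the Minimax Gap

**Proof of Theorem 4.**

(a) If $0\prec Q\prec I$, run Algorithm 2 and apply Lemma 4 for $k=r,\dots,1$. Since $Q_0=I$, the final quadratic form equals $\mathrm{dist}^2(a,\mathrm{span}\,X)$. The constants multiply to

$$\prod_{k=1}^r\frac{\mu_k}{\mu_{k+1}}=\rho_{r,q}.$$

For general $Q\in\mathcal F$, apply this to $(1-\epsilon)Q+\epsilon\frac{d-r}dI$. As $\epsilon\to0$, take a weak subsequential limit of the resulting laws on the compact space $\mathrm{St}(r,d)$.

(b) Let $Q$ attain (4) with $\rho=\rho_{r,q}$, and put $t_i=\rho\,a_i^TQa_i$. Part (a) gives $\mathbb E\,\ell_i^q\le t_i^q$. Hence

$$V\le\mathbb E\,h(\ell)\le h(t)=W(\rho)=\rho^qW(1).$$

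(c) Define $Q$ and $t$ in the same way for (χ²), with $\rho=\rho_{r,2}<2$. Then $\sum_it_i\le2\alpha$, so $b=(2\alpha-\sum_it_i)/n\ge0$. For $y$ in the simplex and any $s\in\mathbb R^n$,

$$\langle y,s\rangle-\psi(y)=\frac\alpha n-b+\langle y,s+b\mathbf 1\rangle-\alpha\|y\|^2.$$

Consequently,

$$h(s)\le\frac\alpha n-b+\frac{\|s+b\mathbf 1\|^2}{4\alpha}.$$

Equality holds at $s=t$, because $(t+b\mathbf 1)/(2\alpha)$ lies in the simplex. By (a) and Minkowski's inequality, $\mathbb E(\ell_i+b)^2\le(t_i+b)^2$. Therefore

$$V\le\mathbb E\,h(\ell)\le h(t)=W(\rho)\le\rho^2W(1).$$

*Sharpness.* We use rotation-invariant data, as in [10]. Choose unit vectors $a_1,\dots,a_N\in\mathbb R^{r+1}\subseteq\mathbb R^d$ whose empirical distributions converge to the uniform law as $N\to\infty$.

Every $r$-dimensional subspace of $\mathbb R^d$ is orthogonal to some unit vector $z\in\mathbb R^{r+1}$, so its losses satisfy $\ell_i\ge\langle a_i,z\rangle^2$. By equicontinuity in $z$, uniformly over all subspaces,

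$$\frac1N\sum_i\ell_i^q\ge\mathbb E|u_1|^{2q}-o(1).$$

On the other hand, $Q=\frac1{r+1}I_{r+1}\oplus I_{d-r-1}$ belongs to $\mathcal F$ and has $a_i^TQa_i=1/(r+1)$. Thus $V/W(1)\ge\rho_{r,q}^q-o(1)$. This proves sharpness in (b), and hence in (a).

For (c), rescale these $N$ points to have squared norm $\alpha/N$, and append $n-N$ zero vectors. Every loss vector $t$ arising from $\mathcal F$ has $\sum_it_i\le\alpha$. Writing $\bar t=\frac1n\sum_it_i$, we get

$$h(t)=\bar t+\frac{\|t\|^2-n\bar t^{\,2}}{4\alpha}.$$

As $n\to\infty$ with $N$ fixed, this converges uniformly to $\|t\|^2/(4\alpha)$. So $V/W(1)$ tends to its value for (P) with $q=2$. Letting $N\to\infty$ gives $3(r+1)/(r+3)$. ∎
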